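\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cb}{\bar c_r}
\newcommand{\cs}{c_r^\ast}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{When to Control: The Exact Break-Even Repair Cost\\ of an M/M/1 Queue with Control Vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-rate M/M/1 queue that can be controlled only during exponentially distributed periods. When a period ends, the queue falls back to a stable fixed rate, and the next period must be scheduled at once, at a repair cost $c_r$. Kanavetas, Koopmans and Spieksma gave a sufficient condition for an average cost reduction: $c_r$ is below the value $\cs$ of a single control period. For non-decreasing, unbounded holding costs of subexponential growth, we determine the necessary and sufficient condition. It is $c_r<\cb$, where the break-even cost $\cb$ can be computed by value iteration and is always strictly larger than $\cs$. If the fixed rate is the slow one, the ratio $\cb/\cs$ can be arbitrarily large. A stationary deterministic policy is optimal among all policies. As $\varepsilon=\cb-c_r$ decreases to zero, the optimal reduction is asymptotic to a constant times $\varepsilon/\log(1/\varepsilon)$, and we identify the constant.
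\end{abstract}

\section{Introduction}

This paper concerns an M/M/1 queue whose service rate can be adapted only while a sensor works. After a breakdown of the sensor, the server runs unobserved at a baseline rate until a repair takes place. Repairs are costly, so the operator has to decide whether to pay for them at all, and if so, when.

Permanent service rate control goes back to Crabill~\cite{Crabill} and Lippman~\cite{Lippman}, and vacations of the server are surveyed by Doshi~\cite{Doshi}. Vacations of the \emph{control} were introduced by Kanavetas, Koopmans and Spieksma. In~\cite{KKS1} they analyse the cost $\cs$ saved by one control period that starts in equilibrium. In~\cite{KKS2}, the closest work to ours, they construct policies that reduce the average cost when the repair cost $c_r$ is below $\cs$. These policies repair immediately where control is valuable, and elsewhere wait until the queue is almost stationary. That paper does not determine whether $c_r<\cs$ is necessary, whether an optimal policy exists, or how large the best reduction is.

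The model is also related to control with costly observations, see Anderson and Friedman~\cite{AF}, Huang et al.~\cite{HKZ}, and Reisinger and Tam~\cite{RT}. Winkelmann~\cite{Wink} treats the average cost criterion on a finite state space. As in that literature, our optimality equation contains an optimisation over the time of the next observation. Here the state space, the costs and the delays are all unbounded.

Under Assumption~\ref{ass} below, which does not require convex holding costs, we prove the following.
\begin{itemize}
\item There is a break-even cost $\cb$ such that the average cost can be reduced if and only if $c_r<\cb$. A stationary deterministic policy is optimal, and the optimal reduction $G(c_r)$ has an explicit lower bound in terms of $\cb-c_r$ (Theorem~\ref{thm:main}).
\item With arrival rate $\lambda$ and baseline rate $\mu$,
\[
G(\cb-\varepsilon)\sim\frac{(\sqrt\mu-\sqrt\lambda)^2}{p}\cdot\frac{\varepsilon}{\log(1/\varepsilon)},\qquad \varepsilon\downarrow0 .
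\]
Here $p\in(0,1)$ is the least fraction of breakdowns after which one must wait for equilibrium in order to break even at $\cb$ (Theorem~\ref{thm:asym}).
\item The condition of~\cite{KKS2} is never sharp: $\cb>\cs$, and an explicit policy still reduces the cost on an interval beyond $\cs$ (Theorem~\ref{thm:explicit}). For a slow baseline rate, $\cb/\cs$ is unbounded. For a fast baseline rate, it is at most $1/(1-\lambda/\mu)$, and this bound is best possible (Propositions~\ref{prop:ratio1} and~\ref{prop:ratio2}).
\end{itemize}
The optimal policy is read off from an optimality equation. We do not claim that it has a threshold form.

\subsection*{Problem description}

We use the model of~\cite{KKS2}. Arrivals form a Poisson$(\lambda)$ process and service times are exponential. While the sensor works, the controller sees the queue length $X(t)$ and chooses between service rates $0<\mu_1<\mu_2$, with cost rates $c_{\mu_1}=0$ and $c_{\mu_2}=c>0$. The sensor breaks down at rate $\beta>0$. At a breakdown, the controller commits to a delay in $[0,\infty]$. During the delay the service rate is a fixed $\mu\in\{\mu_1,\mu_2\}$ with $\mu>\lambda$. At its end the sensor is repaired at cost $c_r\ge0$. Holding costs accrue at rate $h(X(t))$.

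Let $\cE$ be the set of functions $f:\N_0\to\mathbb R$ with $f(i)=O(z^i)$ for every $z>1$.

\begin{assumption}\label{ass}
The function $h\in\cE$ is non-decreasing and unbounded, with $h(0)=0$.
\end{assumption}

This assumption is in force throughout. It is implied by \cite[Assumption~1.1]{KKS2}. We write
\[
\rho=\lambda/\mu,\qquad \gamma=(\sqrt\mu-\sqrt\lambda)^2,\qquad \delta=\mu_2-\mu_1,\qquad q=\lambda+\mu_2,\qquad \pi_\mu(i)=(1-\rho)\rho^i,
\]
and $\nu f=\sum_i\nu(i)f(i)$ for a distribution $\nu$. The baseline has average cost $g_\mu=c_\mu+\pi_\mu h$. To treat both baselines together, put $\chi=1$ if $\mu=\mu_1$ and $\chi=-1$ if $\mu=\mu_2$. Let $U(t)\in\{0,1\}$ indicate that the non-baseline rate is in use. The service rate is then $\mu+\chi\delta U(t)$, at cost rate $c_\mu+\chi cU(t)$.

Policies may be randomised and history dependent. The system starts empty, with a working sensor. If $N(T)$ counts the repairs in $[0,T]$, then the average cost of a policy $\phi$ and the optimal reduction are
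\[
g^\phi=\limsup_{T\to\infty}\frac1T\,\E^\phi\Big[\int_0^T\big(h(X(t))+c_\mu+\chi cU(t)\big)dt+c_rN(T)\Big],\qquad G(c_r)=g_\mu-\inf_\phi g^\phi\ge0 .
\]

For comparison, let $\Delta_c=\cs-c_r$. For convex $h$ and $\Delta_c>0$, Theorems~3.3 and~3.5 of~\cite{KKS2} state the reductions
\begin{equation}\label{eq:old}
\frac{\Delta_c}{4(T+1/\beta)}\quad(\mu=\mu_1),\qquad\qquad \frac{\Delta_c}{12(T+1/\beta)}\quad(\mu=\mu_2)
\end{equation}
as lower bounds, where $T$ is an explicit delay that tends to infinity as $\Delta_c\downarrow0$. Our proofs do not rely on these theorems.

Section~\ref{sec:single} treats a single control period and a single vacation. Section~\ref{sec:rep} combines the two into an optimality equation and contains the main theorems. Section~\ref{sec:comp} shows how to compute $\cb$, compares it with $\cs$ for each baseline, and solves a family of instances in closed form.

\section{A single control period}\label{sec:single}

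We first express costs as savings relative to the baseline. Let $\nabla f(i)=f(i)-f((i-1)^+)$. The baseline queue has generator
\[
Qf(i)=\lambda\nabla f(i+1)-\mu\nabla f(i)
\]
and transition matrices $P_t$. We set $P_\infty(i,\cdot)=\pi_\mu$. Define $H\in\cE$ by $H(0)=0$ and
\begin{equation}\label{eq:H}
\nabla H(i)=\frac1\mu\sum_{k\ge0}\rho^k\big(h(i+k)-\pi_\mu h\big).
\end{equation}
The right-hand side vanishes at $i=0$, is non-decreasing in $i$, and tends to infinity. Moreover, $QH=\pi_\mu h-h$. The \emph{advantage} of the non-baseline rate is
\[
a=\chi(\delta\nabla H-c).
\]
The function $\chi a$ is non-decreasing, starts at $-c$ and tends to infinity. Hence $\chi a^+$ is non-decreasing and non-constant.

The queue grows only through Poisson arrivals, so Dynkin's formula applies on bounded time intervals to all exponentially bounded functions. Applied to $H$, it gives for every policy
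\begin{equation}\label{eq:dynkin}
\E\int_0^T\big(h(X)+c_\mu+\chi cU\big)dt=g_\mu T-\E\int_0^TU\,a(X)\,dt-\E H(X(T)).
\end{equation}

A \emph{rule} is a map $u:\N_0\to\{0,1\}$ that vanishes wherever $a\le0$. Theorem~\ref{thm:main} will show that nothing is lost by this restriction. Under $u$ the queue has generator $Q^uf=Qf-u\chi\delta\nabla f$. Let $K_u=\int_0^\infty\beta e^{-\beta t}e^{tQ^u}dt$ be the transition matrix over one control period. The expected integral of $f(X)$ over that period is $K_uf/\beta$. The number of arrivals in a period is geometric, so $K_u$ maps $\cE$ into $\cE$, and
\begin{equation}\label{eq:res}
K_u(\beta-Q^u)f=\beta f,\qquad f\in\cE .
\end{equation}
All entries of $K_u$ are positive. Also $K_u(i,i)\ge\beta/(\beta+q)$, since the period may end before the first jump.

Put $B=\nabla H$ if $\mu=\mu_1$ and $B\equiv c/\delta$ if $\mu=\mu_2$. In both cases
\begin{equation}\label{eq:B}
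B\ge0,\qquad a\le\delta B,\qquad \lambda B(i+1)+\mu B(i-1)\le(\lambda+\mu)B(i)\quad(i\ge1).
\end{equation}
For $\mu=\mu_1$, the last inequality says that $QH$ is non-increasing. Our value functions will lie in
\[
\cK=\{f:\ 0\le\chi\nabla f\le B\}\subset\cE .
\]
The next proposition extends the monotonicity in \cite[Proposition~2.2]{KKS2} to a terminal reward $w$, and adds an upper bound on the increments. The proof uses the standard method of propagating inequalities through value iteration~\cite{Koole}.

\begin{proposition}\label{prop:R}
We have $P_t\cK\subset\cK$ for all $t$. For each $w\in\cK$, the equation
\begin{equation}\label{eq:R}
\beta f=Qf+(a-\chi\delta\nabla f)^++\beta w
\end{equation}
has a unique solution $f=\cR w$ in $\cK$. It satisfies
\begin{equation}\label{eq:Rmax}
\cR w=\max_uK_u(ua/\beta+w),
\end{equation}
and the rule $u=\one\{a>\chi\delta\nabla f\}$ attains the maximum in every state.
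\end{proposition}

\begin{proof}
Equation~\eqref{eq:R} says that $f$ is a fixed point of
\[
\Psi f=\frac{qf+Qf+(a-\chi\delta\nabla f)^++\beta w}{q+\beta}.
\]
Let $f\in\cK$ and $y=\chi\nabla f$, and put $\psi_i(s)=\mu s-\chi(a(i)-\delta s)^+$. The function $\psi_i$ is piecewise linear with slopes $\mu_1$ and $\mu_2$. For $i\ge1$,
\[
(q+\beta)\chi\nabla\Psi f(i)=\lambda y(i+1)+\big[\mu_2y(i)-\psi_i(y(i))\big]+\psi_{i-1}(y(i-1))+\beta\chi\nabla w(i).
\]
The right-hand side is non-decreasing in each value of $y$. At $y=0$ it equals $\chi\nabla(a^+)(i)+\beta\chi\nabla w(i)\ge0$. At $y=B$ it is at most $(q+\beta)B(i)$ by~\eqref{eq:B}, since $\psi_j(B(j))=\mu B(j)$. Thus $\Psi\cK\subset\cK$. The same computation without the terms containing $a$ and $\beta$ shows that $I+Q/q$ preserves $\cK$. So does $P_t$, which is a Poisson mixture of its powers.

Choose $z>1$ with $\lambda(z-1)<\beta$. In the norm $\sup_i|f(i)|z^{-i}$, the set $\cK$ is complete and $\Psi$ is a contraction with modulus $(q+\lambda(z-1))/(q+\beta)$. This gives existence and uniqueness. Finally, \eqref{eq:R} implies $(\beta-Q^u)f\ge ua+\beta w$ for every $u$, with equality for the stated rule. Now apply~\eqref{eq:res}.
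\end{proof}

By~\eqref{eq:Rmax}, the operator $\cR$ is monotone and commutes with adding constants.

\begin{definition}
Let $D=\cR0$ and $\tilde u=\one\{a>\chi\delta\nabla D\}$. The \emph{critical cost} is $\cs=\pi_\mu D$.
\end{definition}

This is the critical cost of \cite[Definition~2.1]{KKS2}. Indeed, substituting $H$ and $H-D$ for the relative values without and with control turns the no-repair optimality equation of that paper into~\eqref{eq:R} with $w=0$. So $D(i)$ is the cost saved by one control period that starts with $i$ customers, and $\tilde u$ is an optimal no-repair rule. The function $D$ is non-constant, because $a^+$ is. From~\eqref{eq:Rmax} with $u=\one\{a>0\}$, and from $\pi_\mu QD=0$, we get
\begin{equation}\label{eq:D}
D\ge\frac{a^+}{\beta+q},\qquad 0<\beta\cs=\pi_\mu\big((a-\chi\delta\nabla D)^+\big)\le\pi_\mu(a^+).
\end{equation}

\subsection{Relaxation during a control vacation}

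We need both upper and lower bounds on the speed at which the baseline queue relaxes. They follow from the classical spectral representation of the M/M/1 queue~\cite{LR,AW}, which we derive in the form that we use. For $f\in\cE$ and $\omega\in[0,\pi]$, put
\begin{gather*}
\hat f(\omega)=\sum_{k\ge1}\rho^{k/2}\nabla f(k)\sin k\omega,\qquad C(f)=\frac{1}{1-\sqrt\rho}\Big(2\sum_{k\ge1}\rho^k(\nabla f(k))^2\Big)^{1/2},\\
\xi(\omega)=\lambda+\mu-2\sqrt{\lambda\mu}\cos\omega,\qquad V(i)=\rho^{-i/2},\qquad i_0=\frac{\sqrt\rho}{1-\sqrt\rho}.
\end{gather*}
For $f\in\cK$ we have $C(f)\le C_0:=(1-\sqrt\rho)^{-1}\big(2\sum_{k\ge1}\rho^kB(k)^2\big)^{1/2}$.

\begin{proposition}\label{prop:spec}
For $f\in\cE$ and $0\le t<\infty$, we have $\widehat{P_tf}=e^{-t\xi}\hat f$ and
\begin{gather}
\pi_\mu f-P_tf(i)=\frac{2\mu}{\pi}V(i)\int_0^\pi\frac{e^{-t\xi(\omega)}}{\xi(\omega)}\big(\sqrt\rho\sin((i+1)\omega)-\sin(i\omega)\big)\hat f(\omega)\,d\omega,\label{eq:spec}\\
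|\pi_\mu f-P_tf(i)|\le C(f)V(i)e^{-\gamma t}.\label{eq:mix}
\end{gather}
If $f\in\cK$ is non-constant, then for each $i$,
\begin{equation}\label{eq:tail}
\chi\big(\pi_\mu f-P_tf(i)\big)\sim b_i\,t^{-\alpha_i}e^{-\gamma t},\qquad t\to\infty,
\end{equation}
where $\alpha_i\in\{3/2,5/2\}$, $b_i>0$ for $i<i_0$, and $b_i<0$ for $i\ge i_0$.
\end{proposition}

\begin{proof}
The operator $Q$ is bounded on $L^2(\pi_\mu)\supset\cE$. Hence $y_t(k)=\rho^{k/2}\nabla P_tf(k)$ is the $\ell^2$ solution of
\[
\dot y_t(k)=\sqrt{\lambda\mu}\,\big(y_t(k+1)+y_t(k-1)\big)-(\lambda+\mu)y_t(k)\quad(k\ge1),\qquad y_t(0)=0 .
\]
The sine transform diagonalises this system and gives $y_t(k)=\frac2\pi\int_0^\pi e^{-t\xi}\hat f\sin k\omega\,d\omega$. Furthermore, $\frac{d}{dt}P_tf(i)=\mu V(i)(\sqrt\rho\,y_t(i+1)-y_t(i))$. Integration over $[t,\infty)$ yields~\eqref{eq:spec}.

The trigonometric bracket in~\eqref{eq:spec} has absolute value at most $(1+\rho-2\sqrt\rho\cos\omega)^{1/2}=(\xi/\mu)^{1/2}$, and $\xi\ge\gamma=\mu(1-\sqrt\rho)^2$. The Cauchy--Schwarz inequality and Parseval's identity then give~\eqref{eq:mix}.

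Let $f\in\cK$ be non-constant. As $\omega\downarrow0$, we have $\xi-\gamma\sim\sqrt{\lambda\mu}\,\omega^2$ and $\chi\hat f(\omega)/\omega\to\sum_kk\rho^{k/2}|\nabla f(k)|>0$. The bracket is asymptotic to $(1-\sqrt\rho)(i_0-i)\omega$ if $i\ne i_0$, and to $-i(2i+1)\omega^3/6$ if $i=i_0$. Since $\xi$ has its only minimum at $0$, Laplace's method gives~\eqref{eq:tail}.
\end{proof}

\section{Repeated control periods}\label{sec:rep}

A \emph{scheme} $\theta=(u,\tau)$ consists of a rule $u$ and delays $\tau:\N_0\to[0,\infty]$. The set $\Theta$ of schemes is compact and metrisable in the product topology. To a scheme we attach the transition matrix
\[
\Pi_\theta(i,j)=(P_{\tau(i)}K_u)(i,j).
\]
If all delays are finite, then $\theta$ is a stationary deterministic policy, and $\Pi_\theta$ governs the queue lengths at successive breakdowns. An infinite delay in a scheme represents the limit of long finite delays: the next control period starts in the distribution $\pi_\mu$.

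We show below that $\Pi_\theta$ has a unique stationary distribution $\nu_\theta$. The mean saving per control period and the mean time between breakdowns are then
\[
r(\theta)=\nu_\theta(ua)/\beta,\qquad L(\theta)=1/\beta+\nu_\theta\tau .
\]
Let $n_0=0$ if $\mu=\mu_1$ and $n_0=\max\{i:a(i)>0\}$ if $\mu=\mu_2$. Put
\[
M_0=\frac{\rho^{-n_0/2}}{1-\sqrt\rho},\qquad \kappa=\frac{\beta}{\beta+\gamma},\qquad M=\frac{M_0}{1-\kappa},\qquad \|f\|=\sup_i\frac{|f(i)|}{V(i)} .
\]

\begin{proposition}\label{prop:scheme}
Each $\Pi_\theta$ has a unique stationary distribution $\nu_\theta$. It is strictly positive and satisfies $\nu_\theta V\le M$. The maps $\theta\mapsto\nu_\theta$ (in total variation) and $\theta\mapsto r(\theta)$ are continuous. If $L(\theta)<\infty$, then
\begin{equation}\label{eq:gain}
g_\mu-g^\theta=\frac{r(\theta)-c_r}{L(\theta)} .
\end{equation}
\end{proposition}

\begin{proof}
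Let $s_i$ be the departure rate in state $i$ under $u$, with $s_0=0$. Then $Q^uV(i)+\gamma V(i)=(\mu-s_i)(1-\sqrt\rho)V(i)$, and $s_i\ge\mu$ for $i>n_0$. Hence
\begin{equation}\label{eq:drift}
Q^uV\le-\gamma(V-M_0)
\end{equation}
for every rule, including $u\equiv0$. It follows that
\begin{equation}\label{eq:drift2}
\pi_\mu V\le M_0,\qquad P_tV\le V+M_0,\qquad K_uV\le\kappa V+(1-\kappa)M_0,
\end{equation}
and so $\Pi_\theta V\le\kappa V+M_0$. All entries of $\Pi_\theta$ are positive. By Foster's criterion, $\nu_\theta$ exists and is unique and positive. Iterating the last inequality gives $\nu_\theta V\le M$.

Each entry of $\Pi_\theta$ is continuous in $\theta$. Indeed, $P_t(i,\cdot)$ is continuous in total variation on $[0,\infty]$. Also, if two rules agree on $\{0,\dots,n\}$, then their entries $K_u(i,j)$ differ by at most the probability of more than $n-i$ arrivals in one period. Now let $\theta_n\to\theta$. The distributions $\nu_{\theta_n}$ are tight, and every limit point is stationary for $\Pi_\theta$. Thus $\nu_{\theta_n}\to\nu_\theta$. Since $a=o(V)$, also $r(\theta_n)\to r(\theta)$.

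Suppose that $L(\theta)<\infty$. The process regenerates at the breakdowns at which the system is empty. Per regeneration cycle, the expected length, integral of $Ua(X)\ge0$, and number of repairs are $L(\theta)/\nu_\theta(0)$, $r(\theta)/\nu_\theta(0)$ and $1/\nu_\theta(0)$, respectively. These expectations are also finite for the initial segment, because with positive probability the first control period of a regular cycle starts empty. By the renewal reward theorem,
\[
\frac1T\,\E\Big[\int_0^TUa(X)\,dt-c_rN(T)\Big]\longrightarrow\frac{r(\theta)-c_r}{L(\theta)} .
\]
By~\eqref{eq:drift}, $\E V(X(T))\le M_0$, so $\E H(X(T))$ is bounded. Equation~\eqref{eq:dynkin} now gives~\eqref{eq:gain}.
\end{proof}

\begin{definition}
The \emph{break-even cost} is $\cb=\max_{\theta\in\Theta}r(\theta)$. A scheme that attains the maximum is called \emph{critical}.
\end{definition}

\subsection{The optimal average cost reduction}

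We handle the ratio~\eqref{eq:gain} by the usual parametrisation of fractional programming~\cite{Dink}. For a target reduction $x\ge0$, and with $0\cdot\infty=0$, define
\[
\Lambda(x)=\sup_{\theta\in\Theta}\{r(\theta)-xL(\theta)\},\qquad \cM_xf(i)=\sup_{0\le t<\infty}\{P_tf(i)-xt\}.
\]
In particular, $\Lambda(0)=\cb$.

\begin{proposition}\label{prop:OE}
For each $x\ge0$, there are $\Lambda\in\mathbb R$ and $v\in\cK$ with $v(0)=0$ such that
\begin{equation}\label{eq:OE}
x=Qv+(a-\chi\delta\nabla v)^++\beta(\cM_xv-\Lambda-v).
\end{equation}
Given any such pair and a scheme $\theta=(u,\tau)$, with $L(\theta)<\infty$ if $x>0$, define the non-negative functions
\[
d=(a-\chi\delta\nabla v)^+-u(a-\chi\delta\nabla v),\qquad e(i)=\cM_xv(i)-P_{\tau(i)}v(i)+x\tau(i).
\]
Then
\begin{equation}\label{eq:defect}
\Lambda-r(\theta)+xL(\theta)=\nu_\theta(d/\beta+e).
\end{equation}
Moreover, $\Lambda=\Lambda(x)$, the supremum defining $\Lambda(x)$ is attained, and $\theta$ attains it if and only if $d=e=0$.
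\end{proposition}

\begin{proof}
The set $\cK_0=\{v\in\cK:v(0)=0\}$ is convex and closed under pointwise limits. Its members are bounded in absolute value by $\bar B(i)=\sum_{j=1}^iB(j)=o(V(i))$. Hence $\cK_0$ is compact in the norm $\|\cdot\|$. A finite-valued pointwise supremum of members of $\cK$ lies in $\cK$, so $\cM_x\cK\subset\cK$. By~\eqref{eq:Rmax} and~\eqref{eq:drift2}, both $\cM_x$ and $\cR$ are Lipschitz in $\|\cdot\|$. Schauder's fixed point theorem therefore applies to the map $v\mapsto\cR\cM_xv-(\cR\cM_xv)(0)$ on $\cK_0$. A fixed point satisfies $\cR\cM_xv=v+\Lambda+x/\beta$ for some $\Lambda$, which is equivalent to~\eqref{eq:OE}.

Equation~\eqref{eq:OE} can be written as $(\beta-Q^u)v=ua+d+\beta\cM_xv-\beta\Lambda-x$. By~\eqref{eq:res},
\[
v+\Lambda+x/\beta=K_u\big(ua/\beta+d/\beta+\cM_xv\big).
\]
Integrate this against the distribution $\sum_i\nu_\theta(i)P_{\tau(i)}(i,\cdot)$ and use $\nu_\theta\Pi_\theta=\nu_\theta$. All terms are integrable, and the result is~\eqref{eq:defect}. In particular, $\Lambda\ge\Lambda(x)$.

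Take $u=\one\{a>\chi\delta\nabla v\}$, and let $\tau(i)$ maximise $P_tv(i)-xt$. For $x=0$, a maximiser exists in $[0,\infty]$ by continuity. For $x>0$, a finite maximiser exists and $x\tau(i)\le P_{\tau(i)}v(i)-v(i)=O(V(i))$, so $L(\theta)<\infty$. This scheme has $d=e=0$, and hence $\Lambda=\Lambda(x)$. The last claim follows from~\eqref{eq:defect}, because $\nu_\theta$ is positive.
\end{proof}

The next step is a bound for arbitrary policies. These need not keep the queue stable, since $\mu_1\le\lambda$ is allowed when $\mu=\mu_2$.

\begin{proposition}\label{prop:verif}
If $x\ge0$ and $c_r\ge\Lambda(x)$, then $g^\phi\ge g_\mu-x$ for every policy $\phi$.
\end{proposition}

\begin{proof}
Take $v$ from Proposition~\ref{prop:OE} and put $w=\cM_xv-c_r$. As $\chi\nabla v\ge0$, replacing $a$ by $a^+$ does not change~\eqref{eq:OE}. Therefore
\[
b\,a^++(Qv-b\chi\delta\nabla v)+\beta(w-v)\le x,\qquad b\in\{0,1\}.
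\]
Fix $T$. Consider a control period that starts at time $R\le T$ and ends at time $S$. Conditionally on the history $\mathcal F_R$, Dynkin's formula gives
\[
\E\Big[\int_R^{S\wedge T}\big(Ua^+(X)-x\big)dt+w(X(S))\one_{\{S\le T\}}+v(X(T))\one_{\{S>T\}}\,\Big|\,\mathcal F_R\Big]\le v(X(R)).
\]
The next repair time $R'$ is fixed at time $S$. On $\{S\le T\}$, the definition of $\cM_x$ thus gives
\[
\E\big[v(X(R'\wedge T))-x(R'\wedge T-S)-c_r\,\big|\,\mathcal F_S\big]\le w(X(S)).
\]
We take expectations and sum over all periods. This is allowed, because the numbers of breakdowns and arrivals in $[0,T]$ are dominated by Poisson variables. There are at most $N(T)+1$ breakdowns, and $v(i)\ge-ci/\delta$ for both baselines. Hence
\begin{equation}\label{eq:ver}
\E\Big[\int_0^TUa^+(X)\,dt-c_rN(T)\Big]\le xT+c_r+\frac c\delta\,\E X(T).
\end{equation}

To control the last term of~\eqref{eq:dynkin}, we truncate the holding cost. Let $H_k$, $a_k$ and $g_{\mu,k}$ correspond to $h_k=\min\{h,k\}$. By~\eqref{eq:H}, $\nabla H_k$ is bounded and non-decreasing, and it converges pointwise to $\nabla H$. Also $\nabla H_k\le\nabla H$, because $h-h_k$ is non-decreasing. If $\mu=\mu_1$, this gives $a_k\le a$. If $\mu=\mu_2$, the functions $a_k$ are non-increasing and converge pointwise to $a$, which is eventually negative. In both cases $a_k\le a^++\epsilon_k$ for constants $0\le\epsilon_k\to0$. By~\eqref{eq:dynkin} for $h_k$ and~\eqref{eq:ver}, the expected total cost on $[0,T]$ is at least
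\[
(g_{\mu,k}-\epsilon_k-x)T-A_k\big(1+\E X(T)\big),
\]
where $A_k$ does not depend on $T$.

We may assume $g^\phi<\infty$. Then $\E h(X(T_n))$ is bounded along some sequence $T_n\to\infty$. Since $h$ tends to infinity, $X(T_n)/T_n\to0$ in probability. These variables are bounded in $L^2$ by comparison with the arrivals, so $\E X(T_n)/T_n\to0$. Thus $g^\phi\ge g_{\mu,k}-\epsilon_k-x$, and we let $k\to\infty$.
\end{proof}

We can now give the exact condition for a cost reduction.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, $G(c_r)>0$ if and only if $c_r<\cb$. For $c_r\ge\cb$ the baseline is optimal. For $\varepsilon=\cb-c_r>0$ the following hold.
\begin{enumerate}
\item The reduction $G(c_r)$ is the unique root $x>0$ of $\Lambda(x)=c_r$.
\item Let $v\in\cK$ solve~\eqref{eq:OE} for this $x$. It is optimal to use the non-baseline rate exactly where $a>\chi\delta\nabla v$ and, after a breakdown with $i$ customers, to wait for a time $t$ that maximises $P_tv(i)-xt$.
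\item With $T=\gamma^{-1}\log^+(4C_0M/\varepsilon)$,
\[
G(c_r)\ge\frac{\varepsilon}{2(T+1/\beta)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $c_r\ge\cb$, then Proposition~\ref{prop:verif} with $x=0$ gives $G(c_r)=0$.

Let $\theta=(u,\tau)$ be critical, and put $\theta^T=(u,\tau\wedge T)$ for $T\ge0$. Let $v_0$ solve~\eqref{eq:OE} for $x=0$. For $\theta^T$ we have $d=0$ and, by~\eqref{eq:mix},
\[
e(i)=P_{\tau(i)}v_0(i)-P_{\tau(i)\wedge T}v_0(i)\le2C_0V(i)e^{-\gamma T}.
\]
So~\eqref{eq:defect} gives
\begin{equation}\label{eq:trunc}
r(\theta^T)\ge\cb-2C_0Me^{-\gamma T},\qquad L(\theta^T)\le T+1/\beta .
\end{equation}
Together with~\eqref{eq:gain}, this proves part~3.

The function $\Lambda$ is finite and convex on $[0,\infty)$. Since $L\ge1/\beta$, it decreases at rate at least $1/\beta$. By~\eqref{eq:trunc}, it is continuous at $0$ as well. Hence $\Lambda(x)=c_r$ has exactly one root $x>0$. The scheme in part~2 has $d=e=0$ and $L<\infty$, so it satisfies $r-xL=c_r$. By~\eqref{eq:gain} its reduction is $x$. By Proposition~\ref{prop:verif}, no policy does better.
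\end{proof}

\subsection{The reduction near the break-even cost}

The logarithm in Theorem~\ref{thm:main} comes from waiting for equilibrium. We now show that no policy can avoid it. Define
\[
p=\inf\big\{\nu_\theta(\{i:\tau(i)=\infty\}):\ \theta=(u,\tau)\text{ is critical}\big\}.
\]

\begin{proposition}\label{prop:p}
We have $0<p<1$. If $\mu=\mu_1$, then every critical scheme has $\tau(0)=\infty$, and $\tau(i)<\infty$ for $i\ge i_0$. If $\mu=\mu_2$, then there is an $n$ such that every critical scheme has $\tau(i)=\infty$ for $i\ge n$.
\end{proposition}

\begin{proof}
Let $v$ be as in Proposition~\ref{prop:OE} for $x=0$. It is non-constant, because $a^+$ is. In a critical scheme, $\tau(i)$ maximises $P_tv(i)$ over $t\in[0,\infty]$. Some state has $v(i)>\pi_\mu v$, and there $\tau(i)<\infty$. Hence $p<1$.

Let $\mu=\mu_1$. For finite $t$, the function $P_tv$ is non-decreasing, has mean $\pi_\mu v$, and is non-constant because $e^{-t\xi}\hat v\ne0$. So $P_tv(0)<\pi_\mu v$, which forces $\tau(0)=\infty$. For $i\ge i_0$, \eqref{eq:tail} gives $P_tv(i)>\pi_\mu v$ for large $t$, which forces $\tau(i)<\infty$.

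Let $\mu=\mu_2$, so that $v\le0$ and each $P_tv$ is non-increasing. Fix $j\ge i_0$. By~\eqref{eq:tail} there is a $t_0$ such that $P_tv(i)\le P_tv(j)<\pi_\mu v$ for $i\ge j$ and $t_0\le t<\infty$. Choose $k$ with $v(k)<\pi_\mu v$, and let $Y$ be Poisson$(\mu t_0)$ distributed. For $t\le t_0$,
\[
P_tv(i)\le v(k)\,\mathbb P(Y\le i-k),
\]
and this is below $\pi_\mu v$ for large $i$. For such $i$, the only maximiser is $t=\infty$.

In both cases, there is a state $i$ with $\tau(i)=\infty$ in every critical scheme. As $\nu_\theta(i)$ is positive and continuous on the compact set $\Theta$, we get $p>0$.
\end{proof}

\begin{theorem}\label{thm:asym}
Under Assumption~\ref{ass}, with all parameters other than $c_r$ fixed,
\[
\lim_{\varepsilon\downarrow0}\ \frac{\log(1/\varepsilon)}{\varepsilon}\,G(\cb-\varepsilon)=\frac{(\sqrt\mu-\sqrt\lambda)^2}{p}.
\]
\end{theorem}

\begin{proof}
We will show that
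\begin{equation}\label{eq:Lam}
\lim_{x\downarrow0}\frac{\cb-\Lambda(x)}{x\log(1/x)}=\frac p\gamma .
\end{equation}
This suffices. By Theorem~\ref{thm:main}, $x=G(\cb-\varepsilon)$ satisfies $\cb-\Lambda(x)=\varepsilon$ and $x\le\beta\varepsilon$. Then~\eqref{eq:Lam} gives $\log(1/x)\sim\log(1/\varepsilon)$, and the claim follows.

For the upper bound in~\eqref{eq:Lam}, let $\theta=(u,\tau)$ be critical and take $T=\gamma^{-1}\log(1/x)$. By~\eqref{eq:trunc},
\[
\cb-\Lambda(x)\le2C_0Mx+xL(\theta^T).
\]
As $T\to\infty$, we have $\nu_{\theta^T}\to\nu_\theta$ in total variation, and $(\tau\wedge T)/T\to\one\{\tau=\infty\}$ boundedly. Therefore $L(\theta^T)/T\to\nu_\theta(\tau=\infty)$. Taking the infimum over critical schemes shows that the upper limit is at most $p/\gamma$.

For the lower bound, take $x_n\downarrow0$ along which the lower limit is approached. Let $\theta_n=(u_n,\tau_n)$ attain $\Lambda(x_n)$. After passing to a subsequence, $\theta_n\to\theta=(u,\tau)$. Since $r(\theta_n)\ge\Lambda(x_n)\to\cb$, the limit $\theta$ is critical. Let $v$ solve~\eqref{eq:OE} for $x=0$. Applying~\eqref{eq:defect} with $x=0$ to $\theta_n$ gives
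\begin{equation}\label{eq:low}
\cb-\Lambda(x_n)=\cb-r(\theta_n)+x_nL(\theta_n)\ge\sum_i\nu_{\theta_n}(i)\big[\cM_0v(i)-P_{\tau_n(i)}v(i)+x_n\tau_n(i)\big].
\end{equation}
Every bracket is non-negative. Fix $\gamma'>\gamma$ and a state $i$ with $\tau(i)=\infty$. Then $\tau_n(i)\to\infty$, and $\cM_0v(i)=\pi_\mu v$ because $\theta$ is critical. Thus $\pi_\mu v-P_tv(i)$ is non-negative, and by~\eqref{eq:tail} it exceeds $e^{-\gamma't}$ for large $t$. For large $n$, the $i$-th bracket is therefore at least
\[
\min_{t\in\mathbb R}\{e^{-\gamma't}+x_nt\}=\frac{x_n}{\gamma'}\Big(1+\log\frac{\gamma'}{x_n}\Big).
\]
Divide~\eqref{eq:low} by $x_n\log(1/x_n)$ and apply Fatou's lemma. The lower limit is at least $\nu_\theta(\tau=\infty)/\gamma'\ge p/\gamma'$. Finally, let $\gamma'\downarrow\gamma$.
\end{proof}

\subsection{An explicit policy beyond the critical cost}

We next examine policies of the type proposed in~\cite{KKS2}. Their analysis there credits an immediate repair with the saving $\cs$ only. We keep track of the surplus. Put
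\[
F=\{i:D(i)>\cs\},\qquad f=(D-\cs)^+,\qquad K=K_{\tilde u},\qquad \eta=\min\Big\{\pi_\mu Kf,\ \inf_{i\in F}Kf(i)\Big\},
\]
and $C_1=M\,C(D+Kf)$. None of these depends on $c_r$, and all are determined by the no-repair model. Since $D$ is monotone and non-constant, $F$ has the form $\{i>\ell\}$ if $\mu=\mu_1$ and $\{i\le\ell\}$ if $\mu=\mu_2$. Let $\phi_T$ use the rule $\tilde u$, with delay $0$ on $F$ and delay $T$ elsewhere. In the notation of~\cite{KKS2}, this is $\phi_{T,0,\ell}$ or $\phi_{0,T,\ell}$, respectively.

\begin{theorem}\label{thm:explicit}
Under Assumption~\ref{ass}, $\eta>0$ and $\cb\ge\cs+\eta$. If $c_r<\cs+\eta$ and $T=\gamma^{-1}\log^+\big(2C_1/(\Delta_c+\eta)\big)$, then
\[
g^{\phi_T}\le g_\mu-\frac{\Delta_c+\eta}{2(T+1/\beta)} .
\]
\end{theorem}

\begin{proof}
The function $f$ is monotone, so it has a positive minimum on $F$. As $Kf\ge\beta f/(\beta+q)$, we get $\eta>0$.

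Let $T\ge0$ be arbitrary, and let $\nu$ and $\tau$ belong to $\phi_T$. From $D=K(\tilde ua)/\beta$ and the stationarity of $\nu$,
\begin{align*}
r(\phi_T)&=\sum_i\nu(i)P_{\tau(i)}D(i)=\nu(F)\cs+\nu f+\sum_{i\notin F}\nu(i)P_TD(i),\\
\nu f&=\sum_{i\in F}\nu(i)Kf(i)+\sum_{i\notin F}\nu(i)P_TKf(i).
\end{align*}
Substituting the second line into the first, and using~\eqref{eq:mix} and $\nu V\le M$, we find
\[
r(\phi_T)=\sum_{i\in F}\nu(i)\big(\cs+Kf(i)\big)+\sum_{i\notin F}\nu(i)P_T(D+Kf)(i)\ge\cs+\eta-C_1e^{-\gamma T}.
\]
Letting $T\to\infty$ gives $\cb\ge\cs+\eta$. For the stated $T$ we have $r(\phi_T)-c_r\ge(\Delta_c+\eta)/2$, and~\eqref{eq:gain} completes the proof.
\end{proof}

Unlike the bounds~\eqref{eq:old}, this guarantee stays bounded away from zero as $c_r\uparrow\cs$, and its delay stays bounded.

\section{Computing the break-even cost}\label{sec:comp}

Let $\cT=\cR\cM_0$ and $c^{(n)}=\pi_\mu(\cT^n0)/n$. This is the saving per period from $n$ optimally scheduled control periods, the first of which starts in equilibrium. The critical cost is the first term, $c^{(1)}=\cs$, and the break-even cost is the limit. Recall that $\bar B(i)=\sum_{j=1}^iB(j)$.

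\begin{proposition}\label{prop:VI}
For all $n\ge1$, we have $0\le\cb-c^{(n)}\le4M\|\bar B\|/n$. Furthermore, for each $k$ with $a(k)>0$,
\begin{equation}\label{eq:ratio}
\frac{\cb}{\cs}\ge\frac{\beta\pi_\mu(k)}{q+\beta\pi_\mu(k)}\cdot\frac{a(k)}{\pi_\mu(a^+)} .
\end{equation}
\end{proposition}

\begin{proof}
Let $v$ be as in Proposition~\ref{prop:OE} for $x=0$. Then $\cT^nv=v+n\cb$ and $\|v\|\le\|\bar B\|$. If $f,f'\in\cK$ and $|f-f'|\le AV+A'$ with $A,A'\ge0$, then~\eqref{eq:drift2} gives $|\cT f-\cT f'|\le\kappa AV+2M_0A+A'$. By induction, $|\cT^nv-\cT^n0|\le\|\bar B\|(V+2M)$. Integration against $\pi_\mu$ gives $n|\cb-c^{(n)}|\le4M\|\bar B\|$.

Since $\cM_0f\ge\pi_\mu f$, we have $\cT^mf\ge\cT^m0+\pi_\mu f$ for $m\ge1$. Taking $f=\cT^n0$ shows that $nc^{(n)}$ is superadditive. So $c^{(n)}$ is at most its limit $\cb$.

For~\eqref{eq:ratio}, take $u=\one_{\{k\}}$, $\tau(k)=0$, and $\tau=\infty$ elsewhere. Stationarity gives
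\[
\nu(k)\ge\frac{\beta}{\beta+q}\big(\nu(k)+(1-\nu(k))\pi_\mu(k)\big),
\]
so $\nu(k)\ge\beta\pi_\mu(k)/(q+\beta\pi_\mu(k))$. Now use $\cb\ge\nu(k)a(k)/\beta$ and~\eqref{eq:D}.
\end{proof}

\subsection{The break-even cost when $\mu=\mu_1$}

With a slow baseline, the condition $c_r<\cs$ may cover an arbitrarily small fraction of the repair costs at which control pays.

\begin{proposition}\label{prop:ratio1}
Let $\mu=\mu_1$. With the other parameters fixed, $\cb/\cs\to\infty$ as $\beta\to\infty$. If $h$ is convex, then also $\cb/\cs\to\infty$ as $c\to\infty$.
\end{proposition}

\begin{proof}
The first claim follows from~\eqref{eq:ratio}, because $a$ is unbounded above and does not depend on $\beta$.

For the second claim, \eqref{eq:Rmax} with $u\equiv0$ gives $2\cb\ge2c^{(2)}=\pi_\mu\cR\cM_0D\ge\pi_\mu\cM_0D$. Define the distribution $m(j)=\pi_\mu(j)a^+(j)/\pi_\mu(a^+)$. By reversibility, $\pi_\mu(i)P_ta^+(i)=\pi_\mu(a^+)(mP_t)(i)$. With~\eqref{eq:D}, this yields
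\begin{equation}\label{eq:max}
\frac{\cb}{\cs}\ge\frac{\beta}{2(\beta+q)}\sum_i\sup_t\,(mP_t)(i).
\end{equation}
Let $k=\min\{j:a(j)>0\}$, which tends to infinity with $c$. By~\eqref{eq:H}, $\nabla H$ is convex, so $a(k+1)\ge\delta\nabla H(1)>0$. As $\nabla H\in\cE$ does not depend on $c$, for every $\epsilon>0$,
\[
\sum_{j>(1+\epsilon)k}m(j)\le\frac{1}{\rho^{k+1}\nabla H(1)}\sum_{j>(1+\epsilon)k}\rho^j\nabla H(j)\longrightarrow0 .
\]
Thus $X(0)/k\to1$ in probability when the baseline queue starts in $m$. Fix $y\in(0,1)$. By the law of large numbers, $X(t)/k\to y$ in probability at $t=(1-y)k/(\mu-\lambda)$. For any open interval $I\subset(0,1)$, the terms of the sum in~\eqref{eq:max} with $i/k\in I$ therefore add up to at least $1-o(1)$. There are arbitrarily many disjoint such intervals, so the sum tends to infinity.
\end{proof}

Policies with a single positive delay, such as $\phi_{T,0,\ell}$, need not cover the whole range $c_r<\cb$, however they are tuned.

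\begin{proposition}
Let $\mu=\mu_1$, and suppose that $a(j)\le0$ for some integer $j\ge i_0$. Then there is a $c'<\cb$ such that, for $c_r\in[c',\cb)$ and every finite $T$, no scheme with delays in $\{0,T\}$ reduces the average cost.
\end{proposition}

\begin{proof}
Let $(u,\tau)$ be critical, and let $v$ solve~\eqref{eq:OE} for $x=0$. By Proposition~\ref{prop:p}, $\tau(0)=\infty$ and $\tau(j)<\infty$. If $\tau(j)=0$, then $\cM_0v(j)=v(j)$ and $Qv(j)\le0$. Equation~\eqref{eq:OE} would then give $\cb\le0$, which is false. Hence $0<\tau(j)<\infty$.

The schemes with delays in $\{0,T\}$ for some $T\in[0,\infty]$ thus form a compact set without a critical scheme. Let $c'$ be the maximum of $r$ on this set, and apply~\eqref{eq:gain}.
\end{proof}

For example, the first numerical instance in~\cite{KKS2} has $\lambda=0.1$, $\mu_1=0.35$, $\mu_2=0.45$, $c=10$ and $h(i)=5i$. There $a(i)=2i-10$ and $i_0<2$, so the proposition applies with $j=2$.

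\subsection{The break-even cost when $\mu=\mu_2$}

With a fast baseline, $a(0)=c$ and $a(1)=c-\delta\,\pi_\mu h/\lambda$.

\begin{proposition}\label{prop:ratio2}
Let $\mu=\mu_2$. Then $\cb/\cs\le1/(1-\rho)$. If $a(1)\le0$, the ratio tends to $1/(1-\rho)$ as $\beta\to\infty$.
\end{proposition}

\begin{proof}
Here $D$ is non-negative and non-increasing. For every scheme, $r(\theta)=\nu_\theta\Pi_\theta(ua)/\beta\le D(0)$ by~\eqref{eq:Rmax}, while $\cs\ge(1-\rho)D(0)$. If $a(1)\le0$, then $\pi_\mu(a^+)=(1-\rho)c$, and the limit follows from~\eqref{eq:ratio} with $k=0$.
\end{proof}

We finish with a family in which both constants of Theorem~\ref{thm:asym} have a closed form.

\begin{proposition}
Let $\mu=\mu_2$, $\rho\le1/4$ and $a(1)\le0$. Let $z\in(0,1)$ solve $\lambda z^2-(\lambda+\mu+\beta)z+\mu=0$. Then
\[
\cs=\frac{(1-\rho)c}{\beta},\qquad \cb=\frac{\cs}{1-\rho+\rho z},\qquad p=\frac{\rho z}{1-\rho+\rho z}.
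\]
\end{proposition}

\begin{proof}
We have $(a-\chi\delta\nabla f)^+=c\one_{\{0\}}$ for all $f\in\cK$, so~\eqref{eq:D} gives $\cs$. Put
\[
\Lambda=\frac{\cs}{1-\rho+\rho z},\qquad A=\frac{1-\rho z}{1-\rho}\,\Lambda,\qquad v(i)=A(z^i-1).
\]
Then $\pi_\mu v=\Lambda-A$. The equation for $z$ gives $\lambda(1-z)(1-\rho z)=\beta\rho z$, and hence
\[
\lambda A(1-z)=c-\beta\Lambda=\frac{c\rho z}{1-\rho+\rho z}\le c\rho .
\]
In particular $|\nabla v|\le c/\mu\le c/\delta$, so $v\in\cK$. On $(0,\pi)$, both
\[
\hat v(\omega)=-\frac{A(1-z)\sqrt\rho\,\sin\omega}{1-2\sqrt\rho\,z\cos\omega+\rho z^2}\qquad\text{and}\qquad\sqrt\rho\sin2\omega-\sin\omega
\]
are negative, the latter because $\rho\le1/4$. By~\eqref{eq:spec} and monotonicity, $P_tv(i)\le P_tv(1)<\pi_\mu v$ for $i\ge1$ and finite $t$. Also $P_tv(0)<0=v(0)$ for $t\in(0,\infty]$. Thus $\cM_0v(0)=0$ and $\cM_0v(i)=\Lambda-A$ for $i\ge1$.

Since $Qv(0)=\beta\Lambda-c$ and $Qv(i)=\beta Az^i$ for $i\ge1$, the pair $(\Lambda,v)$ solves~\eqref{eq:OE} for $x=0$. By Proposition~\ref{prop:OE}, $\cb=\Lambda$, and the only critical scheme has $u=\one_{\{0\}}$, $\tau(0)=0$ and $\tau=\infty$ elsewhere. For this scheme $\cb=c\,\nu(0)/\beta$, so $p=1-\beta\cb/c$.
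\end{proof}

For instance, take $\lambda=\mu_1=1$, $\mu=\mu_2=4$, $\beta=7/2$, $c=49$ and $h(i)=50i$. Then $z=1/2$ and $\cs=10.5$. Control pays exactly when $c_r<12$, and $G(12-\varepsilon)\sim7\varepsilon/\log(1/\varepsilon)$ as $\varepsilon\downarrow0$.

\end{document}
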